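# Cross-Dataset Kernels Recover the Laplacian of the Shared Manifold from Unpaired Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint embeddings of two unpaired datasets are meant to extract the structure that the datasets share. Existing theory identifies the geometry they learn only when both datasets come from one common manifold. We treat two different manifolds, possibly of different dimensions, and the cross-dataset Gaussian kernel matrix studied by Ding and Ma. We prove that, after degree normalization, its left and right singular vectors converge to the same eigenfunctions of an explicit Laplacian on the *intersection* of the manifolds. This holds even when the intersection contains no sample point. For disjoint manifolds the limit lives on the manifold of closest pairs. For manifolds that overlap in part and then end or branch, it is the Neumann Laplacian of the overlap. For closed manifolds in clean contact we obtain rates down to the connectivity scale, and the exponent for the spectral gap is minimax optimal when the shared manifold is a curve or a surface. The convergence is stable under high-dimensional noise. The normalization cannot be dropped: as the bandwidth shrinks, the eigenfunctions of the unnormalized duo-landmark operators concentrate at the maxima of an explicit function.

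## 1 Introduction

### 1.1 Background and motivation

Many scientific questions require combining datasets that were collected separately. In single-cell biology, two laboratories may measure the same genes in different cells, tissues or conditions. Some biological processes are present in both samples and others in only one. A joint embedding should find the common processes and give them the same coordinates in both datasets.

We consider two independent point clouds $\{x_i\}_{i\le n_1}$ and $\{y_j\}_{j\le n_2}$ in $\mathbb R^p$, with no pairing between them. This differs from multi-view learning, where each subject is observed twice and the pairing isolates the common variable (Talmon and Wu 2019).

Ding and Ma (2024) modelled the two clouds by manifolds that may overlap only in part. They proposed to discard all affinities within a dataset and to use the singular vectors of the rectangular matrix $(e^{-\|x_i-y_j\|^2/h})$. For $h$ comparable to the variance of the data, they proved convergence to the eigenfunctions of two *duo-landmark integral operators*. These operators can be written down for any two distributions, and they depend on the whole of both. The question behind the method therefore remains open: does a cross-dataset kernel recover the shared structure, and with what geometry?

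Existing small-bandwidth theory does not answer it. First, results on cross-dataset kernels assume one common manifold. Shen and Wu (2022) prove spectral convergence when data and landmarks lie on the same manifold. Landa, Kluger and Ma (2024) allow linear distortions and orthogonal nuisance variables around one latent distribution. Ding, Shen and Wu (2026) allow each batch to be a diffeomorphic image of one manifold. They show that cross-batch diffusion averages, to leading order, around nearest points, and they bound its sampling and noise errors.

Second, results on intersecting manifolds concern the pooled sample. The pooled graph Laplacian converges to an operator on the union, or on its part of highest dimension. The intersection enters at most through a gluing condition (García Trillos, He and Li 2023; Bungert and Slepčev 2025).

Finally, the usual comparison between a graph and the manifold it samples is unavailable. The shared set can have measure zero under both distributions, and the degrees of the graph vary over exponentially many orders of magnitude.

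### 1.2 The algorithm, main results and contributions

Algorithm 1 normalizes the cross-dataset kernel by slightly regularized degrees. Suppose the two manifolds carry densities $f_1,f_2$ and meet cleanly along a $d$-dimensional manifold, with nonzero principal angles $\theta_j$. We show that the algorithm computes the eigenpairs of

$$\mathcal L=-\frac1\rho\operatorname{div}(\rho\nabla)\quad\text{on the intersection},\qquad \rho\propto\frac{f_1f_2}{\prod_j\sin\theta_j}.$$

The directions and regions that belong to only one dataset disappear from the low spectrum. To our knowledge this is the first spectral convergence theorem with such a limit. Together with the results on pooling, it gives a precise reason to discard affinities within a dataset: the pooled graph learns the union, and the cross graph learns the intersection.

- **Convergence with rates (Theorem 3.5).** We allow different dimensions and sample sizes. The theorem also covers manifolds separated by a normal offset of constant length, the type of batch effect behind mutual nearest neighbour correction (Haghverdi et al. 2018).
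- **Optimality (Theorem 3.6).** If the manifolds have dimensions $m_\ell$, no estimator of the spectral gap beats $\max_\ell n_\ell^{-2/(4+m_\ell-d)}$. For $d\le2$ the algorithm attains this exponent.
- **Partial overlap (Theorem 3.8).** Truncated supports and branching manifolds both lead to the Neumann Laplacian of the overlap.
- **Collapse without normalization (Theorem 3.9).** We find the small-bandwidth limit of the leading duo-landmark eigenvalues. The eigenfunctions concentrate on a set that is typically a single point.
- **Noise (Theorem 3.11).** The convergence persists under high-dimensional noise and small arbitrary distortions.

The main new step is a confinement inequality (Lemma A.4). Alternating projections between the two manifolds contract towards the shared set. We convert this contraction into Gaussian decay of the *normalized* sample kernel, which excludes spurious modes away from that set.

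Several ingredients are borrowed. The normalization is that of Dhillon (2001), regularized as in Qin and Rohe (2013). Contraction of alternating projections is classical (Lewis and Malick 2008), as is Laplace's method on a manifold of minima (Hwang 1980). A related diffusion limit for Metropolis chains appears in Beskos et al. (2018). Our variational arguments follow the pattern of Burago, Ivanov and Kurylev (2014) and García Trillos and Slepčev (2018). Measuring the residual in a dual energy norm follows García Trillos, Li and Venkatraman (2025).

Section 2 gives the algorithm, Section 3 the results and Section 4 some examples. All proofs are in the supplement. We write $n=n_1+n_2$. Positive constants $c,C,\gamma$ may change between lines. A bound holds *with high probability* if, for each $D>0$, its constants can be chosen so that it fails with probability at most $n^{-D}$.

## 2 Proposed algorithm

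**Algorithm 1 (Normalized cross-dataset embedding).**

*Input:* the two samples and a bandwidth $\varepsilon>0$. Put $\tau=n^{-5}$.

1. Form $K(i,j)=\exp(-\|x_i-y_j\|^2/\varepsilon^2)$ and $W=K/\sum_{i,j}K(i,j)$.
2. Form diagonal matrices with entries $D_1(i)=\sum_jW(i,j)+\tau/n_1$ and $D_2(j)=\sum_iW(i,j)+\tau/n_2$.
3. Compute the singular values $\mu_1\ge\mu_2\ge\cdots$ of $D_1^{-1/2}WD_2^{-1/2}$, with unit left and right singular vectors $u_k,v_k$.

*Output:* the weights $D_1,D_2$ and

$$\hat\lambda_k=\frac{4(1-\mu_k)}{\varepsilon^2},\qquad \hat\phi_{k,1}=D_1^{-1/2}u_k,\qquad \hat\phi_{k,2}=D_2^{-1/2}v_k.$$

The weights identify the points near the shared structure, and $\hat\phi_{k,1},\hat\phi_{k,2}$ give these points common coordinates. The term $\tau$ suppresses regions where the manifolds approach each other without attaining their minimal distance. For $\tau=0$, the pairs $(\hat\phi_{k,1},\hat\phi_{k,2})$ are eigenvectors of the two-batch Gaussian transition matrix of Ding, Shen and Wu (2026).

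## 3 Theoretical properties and justifications

Until Section 3.3 the data are clean: $x_i=x_i^0$ and $y_j=y_j^0$.

### 3.1 Joint manifolds model, the shared manifold and its Laplacian

**Assumption 3.1 (Joint manifolds).** For $\ell=1,2$, $\mathcal M_\ell$ is a smooth compact submanifold without boundary, of dimension $m_\ell\ge1$ and not necessarily connected. Both lie in a fixed Euclidean space that is isometrically embedded in $\mathbb R^p$. The samples $\{x_i^0\}$ and $\{y_j^0\}$ are independent and are i.i.d. from $P_1$ and $P_2$. The law $P_\ell$ has density $f_\ell1_{\Omega_\ell}$ on $\mathcal M_\ell$, where $\|f_\ell\|_{C^2}\le B$ and $f_\ell\ge1/B$. Unless stated otherwise, $\Omega_\ell=\mathcal M_\ell$.

Let $\Delta=\operatorname{dist}(\mathcal M_1,\mathcal M_2)$. On $\mathcal M_1\times\mathcal M_2$ define

$$U(x,y)=\|x-y\|^2-\Delta^2,\qquad\Gamma=\{U=0\}.$$

We write points of $\Gamma$ as $s=(s_1,s_2)$ and tangent vectors as $v=(v_1,v_2)$.

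**Assumption 3.2 (Clean contact).** $\Gamma$ is a smooth submanifold of dimension $d$. At each $s\in\Gamma$ the Hessian of $U$ has kernel $T_s\Gamma$. The projections $\Gamma\to\mathcal M_\ell$ are embeddings, with images $S_\ell$.

For $\Delta=0$ this says exactly that $S=\mathcal M_1\cap\mathcal M_2$ is a manifold with $TS=T\mathcal M_1\cap T\mathcal M_2$. It holds for transversal intersections and for inclusions. We call $\Gamma$ the *shared manifold*.

Half the Hessian of $U$ at $s$ has the form

$$Q_s(a,b)=A_1(a,a)-2\langle a,b\rangle+A_2(b,b),$$

which defines symmetric forms $A_\ell$ on $T_{s_\ell}\mathcal M_\ell$. If $\Delta=0$, both are the Euclidean inner product.

**Proposition 3.3.** *The forms $A_\ell$ are positive definite, and*

$$g(v,v'):=\langle v_1,v_2'\rangle=A_1(v_1,v_1')=A_2(v_2,v_2')$$

*is a Riemannian metric on $\Gamma$. Let $N_\ell$ be the $A_\ell$-orthogonal complement of $TS_\ell$ in $T\mathcal M_\ell$. For $e_\ell\in N_\ell$,*

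$$Q_s(v_1+e_1,\,v_2'+e_2)=g(v-v',v-v')+Q_s(e_1,e_2).\tag{1}$$

*In $A_\ell$-orthonormal bases, the singular values of $\langle\cdot,\cdot\rangle$ on $N_1\times N_2$ are $\cos\theta_j$ with $\theta_j\in(0,\pi/2]$.*

If $\Delta=0$, then $g$ is the induced metric on $S$ and the $\theta_j$ are the nonzero principal angles. In general $g$ is, up to a constant, the restriction of the cross-difference metric of Kim and McCann (2010). It is a nonlinear counterpart of the geometric-mean metric of Landa, Kluger and Ma (2024).

**Definition 3.4 (Shared Laplacian).** Let $dV$ be the volume measure of $g$, and put

$$\rho(s)=\frac{f_1(s_1)f_2(s_2)}{Z_0\sqrt{\det A_1\det A_2}\,\prod_j\sin\theta_j},\qquad\mathcal L=-\frac1\rho\operatorname{div}_g(\rho\nabla_g).$$

Determinants are taken in Euclidean orthonormal bases, and $Z_0$ makes $\rho\,dV$ a probability measure. The eigenvalues of $\mathcal L$ on $L^2(\rho\,dV)$ are $0=\lambda_1\le\lambda_2\le\cdots$.

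To compare sample vectors with functions on $\Gamma$, fix measurable maps $r_\ell:\mathcal M_\ell\to\Gamma$ that are smooth near $S_\ell$, with $r_\ell(s_\ell)=s$ and $\ker dr_\ell=N_\ell$ on $S_\ell$. Tubular neighbourhoods provide such maps. For $\Delta=0$ one may take a nearest point of $S$. Define

$$\operatorname{Err}_k(\phi)^2=\sum_iD_1(i)\big[\hat\phi_{k,1}(i)-\phi(r_1x_i^0)\big]^2+\sum_jD_2(j)\big[\hat\phi_{k,2}(j)-\phi(r_2y_j^0)\big]^2.$$

Each set of weights sums to $1+\tau$. The same $\phi$ appears in both sums, so a small error means that the two embeddings are aligned.

### 3.2 Spectral convergence analysis

#### 3.2.1 Rates and optimality

The sampling error is governed by

$$\delta=\max_{\ell=1,2}\sqrt{\frac{\log n}{n_\ell\,\varepsilon^{m_\ell}}}.$$

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold. Fix $k\ge1$, $\alpha\in(0,1)$ and $D>0$. There is a constant $C$, depending only on these numbers, on $B$ and on the manifolds, with the following property. If $\varepsilon\le1/\log n$ and $\varepsilon+\delta\le1/C$, then with probability at least $1-n^{-D}$:*

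*(i) If $d\ge1$, then*

$$|\hat\lambda_k-\lambda_k|\le C\big(\varepsilon^{2\alpha}+\delta^2+\varepsilon^{d/2}\delta\big).$$

*(ii) If $d\ge1$ and $I=\{j:\lambda_j=\lambda_k\}$, the eigenspace of $\lambda_k$ has an orthonormal basis $(\phi_j)_{j\in I}$ with*

$$\max_{j\in I}\operatorname{Err}_j(\phi_j)\le C'(\varepsilon^\alpha+\delta).$$

*Here $C'$ depends also on the gap between $\lambda_k$ and the rest of the spectrum. Moreover $\sum_iD_1(i)\operatorname{dist}(x_i^0,S_1)^2\le C\varepsilon^2$, and likewise for the second sample.*

*(iii) If $d=0$, then $\mu_{|\Gamma|}\ge1-C\tau$ and $\mu_{|\Gamma|+1}\le1-1/C$.*

The condition on $\delta$ asks only for a large multiple of $\log n$ points in each $\varepsilon$-ball. The spectrum also describes how much the datasets share. The number of $\hat\lambda_k$ that tend to zero is the number of components of $\Gamma$. The others diverge if the closest pairs are isolated, and converge if they form a continuum. In the latter case Weyl's law $\lambda_k\asymp k^{2/d}$ determines $d$.

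Suppose $\min_\ell n_\ell\ge n^c$, and choose

$$\varepsilon=\max_\ell\,(\log n/n_\ell)^{1/(m_\ell+\max\{2,\,4-d\})}.$$

The eigenvalue error is then $O(\varepsilon^{2\alpha})$ for every $\alpha<1$. For $d\le2$ the limiting exponent cannot be improved, even if the manifolds are known.

**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 hold, $\Gamma$ is connected, $d\ge1$ and $B$ is sufficiently large. Then*

$$\inf_{\tilde\lambda}\sup_{f_1,f_2}\ \mathbb P\Big(|\tilde\lambda-\lambda_2|\ge c\max_\ell n_\ell^{-2/(4+m_\ell-d)}\Big)\ge\frac14,$$

*where the infimum is over all estimators and the supremum is over the densities in Assumption 3.1.*

We do not claim optimality for $d\ge3$, or for the eigenvector rate.

#### 3.2.2 Partial overlap

**Assumption 3.7 (Partial overlap).** We have $d\ge1$, and one of the following holds.

**(T) Truncation.** Assumption 3.2 holds. Each $\Omega_\ell\subset\mathcal M_\ell$ is a compact domain with smooth, possibly empty, boundary. The set $\Gamma_0=\Gamma\cap(\Omega_1\times\Omega_2)$ is nonempty. At each $s\in\Gamma_0$ there is $v\in T_s\Gamma$ such that $v_\ell$ points strictly into $\Omega_\ell$ whenever $s_\ell\in\partial\Omega_\ell$.

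**(B) Branching.** We have $m_1=m_2=d$, and $S=\mathcal M_1\cap\mathcal M_2$ is a compact $d$-manifold with smooth boundary. There is a collar $\partial S\times(-1,1)\subset\mathcal M_1$, with second coordinate $t$, in which $S=\{t\le0\}$ and $\operatorname{dist}(\cdot,\mathcal M_2)$ is nondecreasing in $t$. In this case we redefine $\Gamma=\mathcal M_1$ and $\Gamma_0=S$. We take $g$ to be the induced metric, $\rho\propto f_1f_2$, and $r_\ell$ a nearest-point map onto $\mathcal M_1$.

In both cases $\Gamma_0$ is a Lipschitz domain, possibly with corners. We normalize $\rho$ on $\Gamma_0$ and let $\mathcal L$ be the Neumann operator, defined by the form $\int_{\Gamma_0}|\nabla\phi|_g^2\,\rho\,dV$ on $H^1(\Gamma_0)$. Neumann eigenfunctions of uniformly elliptic operators on Lipschitz domains are continuous up to the boundary (Nittka 2011). We extend them continuously to $\Gamma$, linearly on each eigenspace.

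**Theorem 3.8.** *Suppose Assumptions 3.1 and 3.7 hold. Let $n\to\infty$ with $\varepsilon\le1/\log n$ and $\delta\to0$. Almost surely, for every $k$,*

$$\hat\lambda_k\to\lambda_k,\qquad\inf_{(\phi_j)}\max_{j\in I}\operatorname{Err}_j(\phi_j)\to0.$$

*Here $I=\{j:\lambda_j=\lambda_k\}$, and the infimum is over orthonormal bases of the eigenspace.*

#### 3.2.3 The duo-landmark operators at small bandwidth

The duo-landmark operator $\mathcal K_1$ acts on $L^2(P_1)$ with kernel

$$\int e^{-\|x-y\|^2/\varepsilon^2}e^{-\|y-x'\|^2/\varepsilon^2}P_2(dy),$$

and $\mathcal K_2$ is defined symmetrically. Let $\gamma_1\ge\gamma_2\ge\cdots$ be their common nonzero eigenvalues. Define on $\Gamma$

$$\mathcal V=\frac{2^{-|m_1-m_2|/2}\,f_1f_2}{\sqrt{\det A_1\det A_2}\,\prod_j(1+\sin\theta_j)}.$$

**Theorem 3.9.** *Suppose Assumptions 3.1 and 3.2 hold with $d\ge1$. For each fixed $k$, as $\varepsilon\to0$,*

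$$(\pi\varepsilon^2)^{-(m_1+m_2)/2}e^{2\Delta^2/\varepsilon^2}\gamma_k\to\max_\Gamma\mathcal V.$$

*The $L^2(P_\ell)$ mass of the $k$th unit eigenfunction of $\mathcal K_\ell$ tends to zero outside every neighbourhood of $\{s_\ell:\mathcal V(s)=\max\mathcal V\}$.*

If $\mathcal V$ has a unique maximizer, all leading coordinates therefore concentrate at one point. This does not conflict with Ding and Ma (2024), whose bandwidth does not shrink. It shows that shrinking their bandwidth does not by itself isolate the shared manifold.

### 3.3 Performance under high-dimensional noise and distortion

**Assumption 3.10.** We observe $x_i=x_i^0+\xi_i$ and $y_j=y_j^0+b_j+\zeta_j$. The distortions satisfy $\|b_j\|\le\beta$ and may depend on the clean samples. The sequences $\{\xi_i\}$ and $\{\zeta_j\}$ are each i.i.d., and are independent of each other and of everything else. Each noise vector has independent centered coordinates with sub-Gaussian norms at most $\sigma$.

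Put

$$\eta=\varepsilon^{-2}\Big[(\Delta+\varepsilon\sqrt{\log n})(\beta+\sigma\sqrt{\log n})+\sigma^2\sqrt{p\log n}\Big].$$

**Theorem 3.11.** *Under Assumption 3.10, Theorem 3.5 remains true for $\eta\le1/C$, with $C\eta$ added to the bound in (i) and $C'\eta$ added to the eigenvector bound in (ii). Theorem 3.8 remains true if $\eta\to0$. The constants do not depend on $p$.*

For example, take $\beta=0$, $\varepsilon=1/\log n$ and $\min_\ell n_\ell\ge n^c$. Consistency then follows from $\sigma^2\sqrt p\,(\log n)^5\to0$, whereas the condition of Ding and Ma (2024) reads $\sigma^2p\to0$ in these units. The gain comes from cancelling the mean squared norm of the noise in the normalization, an observation of El Karoui and Wu (2016).

## 4 Examples

All densities in this section are uniform.

**A shared set without samples.** Two unit spheres in $\mathbb R^3$ with centres at distance $2a\in(0,2)$ meet in a circle. Almost surely no sample lies on it. The limiting spectrum is nevertheless that of the circle, $\{j^2/(1-a^2):j\in\mathbb Z\}$.

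**A batch offset.** For concentric circles of radii $R_1,R_2$, the shared manifold pairs points with equal angle $t$, and $g=R_1R_2\,dt^2$. This case can be checked directly. The normalized population kernel with $\tau=0$ has singular values $I_j(z)/I_0(z)=1-j^2/(2z)+O(z^{-2})$, where $I_j$ is the modified Bessel function and $z=2R_1R_2/\varepsilon^2$. The limits are $j^2/(R_1R_2)$, as predicted. If the length of an offset varies at order one, $\Gamma$ consists only of the pairs where it is smallest. The algorithm does not correct such an offset.

**A shared trajectory.** Suppose two closed curves share an arc of length $L$ and separate monotonically at its ends. Then $\hat\lambda_k\to\pi^2(k-1)^2/L^2$. In both datasets the second coordinate converges, up to a common sign, to $\sqrt2\cos(\pi t/L)$, where $t$ is arc length. It therefore orders the shared points along the trajectory.

---

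# Supplementary materials

Section A develops the estimates, and Section B proves the theorems.

## A Technical preparation

In this section the data are clean and Assumption 3.2 holds. Either $\Omega_\ell=\mathcal M_\ell$ and $\Gamma_0=\Gamma$, which we call the *closed case*, or we are in case (T). We assume that $\varepsilon\le1/\log n$ and that $\varepsilon+\delta$ is small. Since $n\varepsilon^{m_\ell}\ge1$,

$$e^{-5/\varepsilon}\le\tau\le\varepsilon^{d+4}.\tag{2}$$

We write $z=(x,y)$ and

$$(\phi,\psi)_\rho=\int_{\Gamma_0}\phi\psi\,\rho\,dV,\qquad\mathcal E_0(\phi,\psi)=\int_{\Gamma_0}g(\nabla\phi,\nabla\psi)\,\rho\,dV.$$

A bilinear form with one argument denotes the associated quadratic form.

### A.1 Geometry near the shared manifold

**Proof of Proposition 3.3.** Since $Q_s\ge0$, its null vectors form its kernel $T_s\Gamma$. If $A_1(a,a)=0$, then $(a,0)\in T_s\Gamma$, so $a=0$ because the second projection is an immersion. The same argument applies to $A_2$.

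Membership of $v$ in the kernel means that $A_1(v_1,\cdot)=\langle v_2,\cdot\rangle$ on $T\mathcal M_1$ and $A_2(v_2,\cdot)=\langle v_1,\cdot\rangle$ on $T\mathcal M_2$. This gives the identities for $g$. It also gives $\langle e_1,v_2'\rangle=\langle v_1,e_2\rangle=0$, and hence (1). Finally, $Q_s$ is positive definite on $N_1\oplus N_2$, so the singular values are less than one. ∎

**Lemma A.1.** *(a) On $\mathcal M_1\times\mathcal M_2$ the function $\sqrt U$ is Lipschitz, and*

$$\sqrt{U(z)}\asymp\operatorname{dist}(z,\Gamma)\asymp\|z-r_1x\|\asymp\|z-r_2y\|.$$

*On $\Omega_1\times\Omega_2$ these are also comparable to $\operatorname{dist}(z,\Gamma_0)$.*

*(b) There are $c_0,\gamma_0>0$ such that, if $z\in\Omega_1\times\Omega_2$ and $U(z)\le c_0$, then*

$$\min_{y'\in\Omega_2}U(x,y')+\min_{x'\in\Omega_1}U(x',y)\le(2-\gamma_0)U(z).$$

*Proof.* (a) The Hessian condition and compactness give $U\asymp\operatorname{dist}(\cdot,\Gamma)^2$. Hence $|\nabla U|\le C\sqrt U$, and $\sqrt U$ is Lipschitz. The comparisons with $r_\ell$ hold because $r_\ell$ is Lipschitz near $S_\ell$ and $r_\ell(s_\ell)=s$.

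In case (T), choose coordinates on $\Gamma$ near $s\in\Gamma_0$ whose last direction is $v$. Each active constraint defines the epigraph of a smooth function. Thus $\Gamma_0$ is locally the epigraph of their maximum, and is a Lipschitz domain. Moving in the last direction shows that $\operatorname{dist}(s',\Gamma_0)\le C\max_\ell\operatorname{dist}(s'_\ell,\Omega_\ell)$ for $s'\in\Gamma$ near $s$. By compactness this holds on all of $\Gamma$. Apply it to $s'=r_1x$.

(b) Let $z^*$ be a nearest point of $\Gamma_0$. Use finitely many product charts in which $\Omega_1$ and $\Omega_2$ are convex, and write $z^*-z=(a_1,a_2)=a$ in such a chart. Then $|a|^2\asymp U(z)$. Both $U$ and $\nabla U$ vanish at $z^*$, so Taylor's formula gives

$$\nabla U(z)\cdot a=-2U(z)+O(|a|^3)\le-U(z)$$

for small $c_0$. One of the two partial terms, say $\nabla_xU\cdot a_1$, is at most $-U(z)/2$. For $t\in[0,1]$ we have $x+ta_1\in\Omega_1$ and

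$$U(x+ta_1,y)\le(1-t/2+Ct^2)U(z).$$

Choose a small fixed $t$, and take $y'=y$ in the other minimum. ∎

### A.2 The discrete Dirichlet form

Let $\hat P_\ell$ be the empirical measures. Put $\kappa=e^{-U/\varepsilon^2}$, $q=m_1+m_2-d$, $Z=Z_0(\pi\varepsilon^2)^{q/2}$ and

$$\Pi=Z^{-1}\kappa\,P_1\otimes P_2,\qquad\hat\Pi=Z^{-1}\kappa\,\hat P_1\otimes\hat P_2,\qquad\nu=\frac\tau2|\hat\Pi|(\hat P_1+\hat P_2),$$

where $|\hat\Pi|$ is the total mass. A function on the disjoint union of the samples is a pair $w=(w_1,w_2)$. Write $\partial w(z)=w_1(x)-w_2(y)$, and define

$$\|w\|^2=\frac12\int(w_1^2+w_2^2)\,d\hat\Pi+\int w^2d\nu,\qquad\mathcal E(w)=\frac2{\varepsilon^2}\int(\partial w)^2d\hat\Pi+\frac4{\varepsilon^2}\int w^2d\nu.$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of this norm, and let $\|w\|_1^2=\|w\|^2+\mathcal E(w)$. Then

$$\frac{\varepsilon^2}4\mathcal E(w)=\|w\|^2-\int w_1w_2\,d\hat\Pi.\tag{3}$$

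We also have $\hat\Pi=|\hat\Pi|\,W$ and $\|w\|^2=\frac12|\hat\Pi|\,(w_1^\top D_1w_1+w_2^\top D_2w_2)$. Hence, for $k\le\min_\ell n_\ell$, the number $\hat\lambda_k$ is the $k$th smallest eigenvalue of $\mathcal E$ relative to $\|\cdot\|^2$. Its unit eigenvector is

$$\hat w_k=|\hat\Pi|^{-1/2}(\hat\phi_{k,1},\hat\phi_{k,2}).$$

For a function $\phi$ on $\Gamma$, let $J\phi=(\phi\circ r_1,\phi\circ r_2)$ and $\partial\phi(z)=\phi(r_1x)-\phi(r_2y)$. If $\phi$ is Lipschitz, Lemma A.1 gives $|\partial\phi|\le C\sqrt U$.

### A.3 Laplace asymptotics and concentration

A *cutoff* is a smooth function $\chi:\mathcal M_1\times\mathcal M_2\to[0,1]$ supported in the interior of $\Omega_1\times\Omega_2$. In the closed case we take $\chi=1$. Put $\mathcal L^\chi\phi=-\rho^{-1}\operatorname{div}_g(\chi\rho\nabla\phi)$.

**Lemma A.2.** *Let $\phi,\phi'\in C^{2,\alpha}(\Gamma)$.*

*(a) In the closed case,*

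$$\int(\phi\phi')\circ r_\ell\,d\Pi=(\phi,\phi')_\rho+O(\varepsilon^2),\qquad\frac2{\varepsilon^2}\int\partial\phi\,\partial\phi'\,d\Pi=\mathcal E_0(\phi,\phi')+O(\varepsilon^{1+\alpha}).$$

*In case (T), both hold with error $o(1)$.*

*(b) For a cutoff $\chi$, uniformly over bounded measurable $\psi$ on $\Gamma$,*

$$\frac2{\varepsilon^2}\int\chi\,\partial\phi\,\partial\psi\,d\Pi=(\mathcal L^\chi\phi,\psi)_\rho+O\big(\varepsilon^\alpha\|\psi\|_\rho+e^{-c/\varepsilon^2}\|\psi\|_\infty\big).$$

*Proof.* Fix $\ell$, and regard $r_\ell$ as a retraction of a small tube $\{U<c_1\}$ onto $\Gamma$. By the Morse lemma with parameters, the tube has local coordinates $(s,u)\in\Gamma\times\mathbb R^q$ with $s=r_\ell$ and $U=|u|^2$. Write $P_1\otimes P_2=Z_0\,j(s,u)\,du\,dV(s)$ there, and set $j=0$ outside the tube. For bounded $F$ and $G\sim N(0,I_q/2)$,

$$\int F\,d\Pi=\int_\Gamma\mathbb E\big[(Fj)(s,\varepsilon G)\big]\,dV(s)+O(e^{-c/\varepsilon^2}\|F\|_\infty).\tag{4}$$

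In $A_\ell$-orthonormal bases, $Q_s$ has determinant $\prod_j\sin^2\theta_j$ on $N_1\oplus N_2$. Together with (1), this gives $j(s,0)=\rho(s)1_{\Gamma_0}(s)$. In the closed case $j$ is $C^2$ in the tube. In case (T) it is bounded, and it is continuous at $(s,0)$ for $s\notin\partial\Gamma_0$.

The function $\partial\phi$ vanishes on $\Gamma$, so

$$\partial\phi=L_\phi(u)+B_\phi(u)+O(|u|^{2+\alpha})$$

with $L_\phi$ linear and $B_\phi$ quadratic. In the variables of (1), $L_\phi=d\phi(v-v')$, and $v-v'$ has covariance $g^{-1}/2$ under the Gaussian. Thus $2\mathbb E[L_\phi(G)L_{\phi'}(G)]=g(\nabla\phi,\nabla\phi')$. Insert the Taylor expansions into (4). Odd polynomials have mean zero, which gives (a) in the closed case. Dominated convergence gives (a) in case (T).

For (b), shrink $c_1$ so that $\chi j$ is $C^2$ in the tube and vanishes when $s\notin\Gamma_0$. The expansion of $\chi j\,\partial\phi$ has no constant term, and its linear term has mean zero. Therefore

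$$\frac2{\varepsilon^2}\int\chi\,\partial\phi\;\psi\circ r_\ell\,d\Pi=(H_\ell,\psi)_\rho+O\big(\varepsilon^\alpha\|\psi\|_\rho+e^{-c/\varepsilon^2}\|\psi\|_\infty\big),$$

where $H_\ell$ is continuous and does not depend on $\psi$ or $\varepsilon$. For smooth $\psi$, the calculation in (a) with $\chi j$ in place of $j$ gives $(H_1-H_2,\psi)_\rho=\int\chi\,g(\nabla\phi,\nabla\psi)\rho\,dV$. Hence $H_1-H_2=\mathcal L^\chi\phi$. ∎

Let $\mathcal G$ be the event that $\hat P_\ell(B(x,\varepsilon))\asymp\varepsilon^{m_\ell}$ for all $x\in\Omega_\ell$ and both $\ell$. It has high probability, by Chernoff's inequality for the balls of radii $\varepsilon/2$ and $2\varepsilon$ around an $\varepsilon/2$-net. **From now on we work on $\mathcal G$.** For fixed $\gamma>0$ and any $x_0$, summing over balls gives

$$\int e^{-\gamma\|x-x_0\|^2/\varepsilon^2}d\hat P_\ell\le C\varepsilon^{m_\ell},\qquad\int e^{-\gamma\operatorname{dist}(x,S_\ell)^2/\varepsilon^2}d\hat P_\ell\le C\varepsilon^{m_\ell-d}.\tag{5}$$

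The same bounds hold for $P_\ell$. By Lemma A.1(a), the marginals of $\hat\Pi$ are at most $C\varepsilon^{d-m_\ell}\hat P_\ell$, and

$$c\le|\hat\Pi|\le\int(1+U/\varepsilon^2)\,d\hat\Pi\le C.\tag{6}$$

The lower bound follows by summing over disjoint products of $\varepsilon$-balls centred at $c\varepsilon^{-d}$ points of $\Gamma_0$.

**Lemma A.3.** *Write $R(H)=Z^{-1}\int H\,d(\hat P_1\otimes\hat P_2-P_1\otimes P_2)$. The following hold with high probability, simultaneously for polynomially many deterministic functions $H$.*

*(i) If $|H(x)|\le e^{-\gamma\|x-x_0\|^2/\varepsilon^2}$, then $|\int H\,d(\hat P_\ell-P_\ell)|\le C\varepsilon^{m_\ell}\delta$.*

*(ii) If $|H(z)|\le e^{-\gamma\|z-z_0\|^2/\varepsilon^2}$, then $|R(H)|\le C\varepsilon^d\delta$.*

*(iii) If $|H|\le e^{-\gamma U/\varepsilon^2}$, then $|R(H)|\le C\varepsilon^{d/2}\delta$.*

*Proof.* Bernstein's inequality gives, with high probability,

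$$\Big|\int F\,d(\hat P_\ell-P_\ell)\Big|\le C\big(\|F\|_{L^2(P_\ell)}\varepsilon^{m_\ell/2}\delta+\|F\|_\infty\varepsilon^{m_\ell}\delta^2\big).$$

This proves (i). For the other parts, split the difference of product measures as $\hat P_1\otimes(\hat P_2-P_2)+(\hat P_1-P_1)\otimes P_2$. For the first term, condition on the first sample and take $F=\int H\,d\hat P_1$. By (5), $\|F\|_\infty\le C\varepsilon^{m_1}$. Its $L^2(P_2)$ norm is at most $C\varepsilon^{m_1+m_2/2}$ in (ii) and at most $C\varepsilon^{m_1+(m_2-d)/2}$ in (iii). The second term is treated in the same way. ∎

### A.4 Confinement

Define $\deg_1(x)=\int\kappa(x,y)\,d\hat P_2(y)+\tau Z|\hat\Pi|$, and $\deg_2$ symmetrically. Then

$$\|w\|^2=\frac1{2Z}\sum_\ell\int\deg_\ell\,w_\ell^2\,d\hat P_\ell.$$

For any $y'\in\Omega_2$ and fixed $\gamma>0$,

$$\deg_1(x)\ge c_\gamma\,\varepsilon^{m_2}e^{-(1+\gamma)U(x,y')/\varepsilon^2},\qquad\deg_1(x)\ge c\,\varepsilon^qe^{-5/\varepsilon}.\tag{7}$$

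For the first bound, integrate over $B(y',\varepsilon)$ and use that $\sqrt U$ is Lipschitz. The second follows from (2) and (6).

**Lemma A.4.** *There is a constant $T$ such that, for every $w$,*

$$\|w\|^2\le\frac{\varepsilon^2}2\mathcal E(w)+\int_{\{U\le T^2\varepsilon^2\}}(w_1^2+w_2^2)\,d\hat\Pi.$$

*Proof.* For some $\gamma>0$, every pair of sample points satisfies

$$\frac{\kappa(x,y)}{\sqrt{\deg_1(x)\deg_2(y)}}\le C\varepsilon^{-(m_1+m_2)/2}e^{-2\gamma U(x,y)/\varepsilon^2}.\tag{8}$$

Indeed, if $U\le c_0$, then Lemma A.1(b) and the first bound in (7), with parameter $\gamma_0/4$, give

$$\deg_1\deg_2\ge c\,\varepsilon^{m_1+m_2}e^{-(2-\gamma_0/2)U/\varepsilon^2}.$$

If $U>c_0$, the second bound in (7) suffices.

Restrict the kernel in (8) to $\{U>T^2\varepsilon^2\}$. By (5), its integral against $\hat P_\ell$ is at most $Ce^{-\gamma T^2}\varepsilon^{m_\ell-(m_1+m_2)/2}$. By the Schur test, its norm from $L^2(\hat P_2)$ to $L^2(\hat P_1)$ is at most $Ce^{-\gamma T^2}$. This is below $1/2$ for large $T$. Hence

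$$\int w_1w_2\,d\hat\Pi\le\frac12\|w\|^2+\frac12\int_{\{U\le T^2\varepsilon^2\}}(w_1^2+w_2^2)\,d\hat\Pi.$$

Insert this into (3). ∎

### A.5 Reduction to functions on the shared manifold

Let $\{s^a\}$ be a maximal $\varepsilon$-separated subset of $\Gamma_0$ for the Euclidean distance, with Voronoi cells $V_a\subset\Gamma$. There are $O(\varepsilon^{-d})$ cells, and each $V_a\cap\Gamma_0$ has volume comparable to $\varepsilon^d$. A *step function* is a function that is constant on each cell. Put

$$E_{aa'}=\{z\in\Omega_1\times\Omega_2:r_1x\in V_a,\ r_2y\in V_{a'}\},\qquad t_{aa'}=\|s^a-s^{a'}\|/\varepsilon.$$

On $E_{aa'}$, Lemma A.1(a) gives $\|z-s^a\|+\|z-s^{a'}\|\le C(\varepsilon+\sqrt U)$. Therefore

$$\kappa^{1/2}1_{E_{aa'}}\le Ce^{-\gamma t_{aa'}^2}e^{-\gamma\|z-s^a\|^2/\varepsilon^2},\qquad\hat\Pi(E_{aa'})\le C\varepsilon^de^{-\gamma t_{aa'}^2}.\tag{9}$$

Given $w$, let $w^a$ be the average of $w_1$ over the sample points in $B(s_1^a,\varepsilon)$. Let $\psi_w$ be the step function with values $w^a$.

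**Lemma A.5.** *For every $w$ and each fixed $\gamma>0$,*

$$\varepsilon^d\sum_a(w^a)^2\le C\|w\|^2,\qquad\varepsilon^{d-2}\sum_{a,a'}e^{-\gamma t_{aa'}^2}(w^a-w^{a'})^2\le C\|w\|_1^2.\tag{10}$$

*Moreover, there is $\tilde\psi_w\in H^1(\Gamma_0)$ with*

$$\|\tilde\psi_w\|_{H^1}\le C\|w\|_1,\qquad\|\psi_w-\tilde\psi_w\|_\rho+\|w-J\psi_w\|\le C\varepsilon\|w\|_1.\tag{11}$$

*Proof.* Fix $T'\ge4$, and let $B_\ell^a$ be the set of sample points of dataset $\ell$ in $B(s_\ell^a,T'\varepsilon)$. On $B_1^a\times B_2^a$, the measure $\hat\Pi$ is at least $c_{T'}\varepsilon^d$ times the uniform probability measure. These product sets have bounded overlap, so Jensen's inequality gives the first bound in (10).

Under the uniform measure the two points are independent, and so

$$\mathbb E(\partial w)^2=\operatorname{Var}w_1+\operatorname{Var}w_2+(\mathbb Ew_1-\mathbb Ew_2)^2.$$

Also $(w^a-\mathbb Ew_1)^2\le C_{T'}\operatorname{Var}w_1$, since $w^a$ averages over a fixed fraction of $B_1^a$. Summing over $a$ gives, for both $\ell$,

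$$\varepsilon^{d-m_\ell}\sum_a\int_{B_\ell^a}(w_\ell-w^a)^2d\hat P_\ell\le C_{T'}\varepsilon^2\mathcal E(w).\tag{12}$$

Call $a,a'$ neighbours if $t_{aa'}\le3$. The points defining $w^{a'}$ then belong to $B_1^a$, so (12) yields

$$\varepsilon^{d-2}\sum_{t_{aa'}\le3}(w^a-w^{a'})^2\le C\mathcal E(w).\tag{13}$$

Nearby points of a Lipschitz domain are joined within it by a path of length comparable to their distance. Thus, for $1\le t\le c/\varepsilon$, a pair with $t_{aa'}\le t$ is joined by a chain of at most $Ct$ neighbours. Each link is used by at most $Ct^{2d}$ such pairs. Apply Cauchy–Schwarz along the chains and sum against the Gaussian weight. This bounds the contribution of these pairs to the second sum in (10). The remaining pairs have weight at most $e^{-c/\varepsilon^2}$, and the first bound in (10) controls them.

Take a Lipschitz partition of unity $\{\varphi_a\}$ on $\Gamma_0$, with $\varphi_a$ supported in $B(s^a,2\varepsilon)$ and $|\nabla\varphi_a|\le C/\varepsilon$. Put $\tilde\psi_w=\sum_aw^a\varphi_a$. On $V_a\cap\Gamma_0$,

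$$|\tilde\psi_w-\psi_w|+\varepsilon|\nabla\tilde\psi_w|\le C\max_{t_{aa'}\le3}|w^a-w^{a'}|.$$

With (10) and (13), this proves the assertions about $\tilde\psi_w$.

Finally, (2), (9) and (10) give $\mathcal E(J\psi_w)\le C\|w\|_1^2$. Apply Lemma A.4 to $w-J\psi_w$. The energy term is at most $C\varepsilon^2\|w\|_1^2$. If $z\in E_{aa'}$ and $U(z)\le T^2\varepsilon^2$, then $x\in B_1^a$ and $y\in B_2^{a'}$, provided $T'$ is large enough. By the bound on the marginals of $\hat\Pi$ and (12), the integral term is at most $C\varepsilon^2\mathcal E(w)$. ∎

### A.6 Consistency

**Lemma A.6.** *Fix $b>0$, a cutoff $\chi$ and $\phi\in C^{2,\alpha}(\Gamma)$. With high probability the following hold.*

*(a) There is a step function $0\le M\le C$ with $\langle J\psi,J\psi'\rangle=(M\psi,\psi')_\rho$ for all step functions $\psi,\psi'$. It satisfies $|M-1|\le C_b(\varepsilon+\delta)$ on each cell with $\operatorname{dist}(s^a,\Gamma\setminus\Gamma_0)\ge b$. In the closed case this includes every cell.*

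*(b) Simultaneously for all $w$,*

$$\Big|\frac2{\varepsilon^2}\int\chi\,\partial\phi\,\partial w\,d\hat\Pi-(\mathcal L^\chi\phi,\psi_w)_\rho\Big|\le C(\varepsilon^\alpha+\delta)\|w\|_1.$$

*Proof.* (a) On $V_a$ put $M=\|J1_{V_a}\|^2/\|1_{V_a}\|_\rho^2$. It is bounded by (2) and (9). By (9) and Lemma A.3(ii), replacing $\hat\Pi$ by $\Pi$ changes the numerator by $O(\varepsilon^d\delta)$. Points $z$ outside a fixed neighbourhood of $s^a$ contribute an exponentially small amount. For the stated cells, $j$ is $C^2$ in such a neighbourhood, and (4) gives the claim.

(b) Write $w=J\psi_w+w^\circ$. We treat the two parts separately.

*The step part.* We have $\partial\psi_w=w^a-w^{a'}$ on $E_{aa'}$, and $|\partial\phi|\,\kappa\le C\varepsilon\kappa^{1/2}$. Apply Lemma A.3(ii) and (9) to each function $\chi\,\partial\phi\,\kappa1_{E_{aa'}}$. Replacing $\hat\Pi$ by $\Pi$ then costs at most

$$C\delta\,\varepsilon^{d-1}\sum_{a,a'}e^{-\gamma t_{aa'}^2}|w^a-w^{a'}|\le C\delta\|w\|_1,$$

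by Cauchy–Schwarz and (10). Since $\|\psi_w\|_\infty\le C\varepsilon^{-d/2}\|w\|$, Lemma A.2(b) evaluates the population integral with error $O(\varepsilon^\alpha\|w\|)$.

*The remainder.* Put $F(x)=\int\chi\,\partial\phi\,\kappa\,d\hat P_2(y)$. We claim that

$$Z^{-1}\int\frac{F^2}{\deg_1}\,d\hat P_1\le C(\varepsilon^2+\varepsilon\delta)^2.\tag{14}$$

By Cauchy–Schwarz, (14) and its symmetric counterpart bound the contribution of $w^\circ$ by $C(1+\delta/\varepsilon)\|w^\circ\|$. By (11) this is at most $C(\varepsilon+\delta)\|w\|_1$, as required.

To prove (14), let $x$ lie in a small fixed neighbourhood of $S_1$. By Lemma A.1(a), the positivity of $A_2$ and the implicit function theorem, $U(x,\cdot)$ has a unique minimizer $y^*(x)$ on $\mathcal M_2$, which is smooth in $x$. The minimum $h(x)$ satisfies

$$h(x)\asymp\operatorname{dist}(x,S_1)^2,\qquad U(x,y)\ge h(x)+c\|y-y^*(x)\|^2.$$

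Minimizing (1) over its second argument gives $v'=v$. Hence $r_2\circ y^*$ and $r_1$ agree to first order along $S_1$, and $|\partial\phi(x,y^*(x))|\le Ch(x)$. Use Morse coordinates in $y$ and expand the $C^2$ integrand at $y^*(x)$. The linear term integrates to zero, so

$$\Big|\int\chi\,\partial\phi\,\kappa\,dP_2\Big|\le C\varepsilon^{m_2}(h+\varepsilon^2)e^{-h/\varepsilon^2}\le C\varepsilon^{m_2+2}e^{-3h/(4\varepsilon^2)}.$$

We also have $|\partial\phi|\,\kappa\le C\varepsilon\,e^{-3h/(4\varepsilon^2)}e^{-\gamma\|y-y^*\|^2/\varepsilon^2}$. Lemma A.3(i), conditionally on the first sample, now gives at all such sample points

$$|F(x)|\le C\varepsilon^{m_2}(\varepsilon^2+\varepsilon\delta)\,e^{-3h/(4\varepsilon^2)}.$$

If $y^*(x)\in\Omega_2$, then (7) gives $\deg_1(x)\ge c\varepsilon^{m_2}e^{-5h/(4\varepsilon^2)}$. Thus

$$F^2/\deg_1\le C\varepsilon^{m_2}(\varepsilon^2+\varepsilon\delta)^2e^{-h/(4\varepsilon^2)},$$

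and (5) bounds the contribution of these points to (14). For every other $x$, either $x$ is far from $S_1$ or $y^*(x)\notin\Omega_2$. In both cases $U(x,\cdot)\ge c$ on the support of $\chi(x,\cdot)$. Then $|F(x)|\le Ce^{-c/\varepsilon^2}$, and the second bound in (7) makes the contribution negligible. ∎

For Lipschitz $\phi$, let $\phi^\flat$ be the step function with values $\phi(s^a)$. By (2), (6) and Lemma A.1(a),

$$\|J\phi-J\phi^\flat\|+\|\phi-\phi^\flat\|_\rho\le C\varepsilon.\tag{15}$$

## B Technical proofs

### B.1 Proof of results in Section 3.2.1

**Proof of Theorem 3.5.** Suppose first that $d\ge1$. Put $\mathsf e=\varepsilon^\alpha+\delta$ and $\mathsf e'=\varepsilon^{1+\alpha}+\varepsilon^{d/2}\delta$. Let $\phi_1,\dots,\phi_L$ be the first $L$ orthonormal eigenfunctions, where $L\ge k$ will be chosen below. Schauder estimates bound their $C^{2,\alpha}$ norms in terms of $L$, $\alpha$, $B$ and the manifolds. The eigenvalues $\lambda_j$ are comparable to those of the Laplace–Beltrami operator of $g$, uniformly over the densities.

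Lemmas A.2(a) and A.3(iii) give, for $i,j\le L$,

$$\langle J\phi_i,J\phi_j\rangle=1_{i=j}+O(\mathsf e'),\qquad\mathcal E(J\phi_i,J\phi_j)=\lambda_i1_{i=j}+O(\mathsf e').\tag{16}$$

Lemma A.6, (11) and (15) give, for every $w$,

$$\langle J\phi_i,w\rangle=(\phi_i,\psi_w)_\rho+O(\mathsf e)\|w\|_1,\qquad\mathcal E(J\phi_i,w)=\lambda_i\langle J\phi_i,w\rangle+O(\mathsf e)\|w\|_1.\tag{17}$$

In both displays the terms involving $\nu$ are absorbed using (2) and Cauchy–Schwarz. By (11) and the boundedness of $M$,

$$\|w\|\le C\|\tilde\psi_w\|_\rho+C\varepsilon\|w\|_1.\tag{18}$$

*Eigenvalues.* Let $\mathcal W=\operatorname{span}\{J\phi_1,\dots,J\phi_L\}$ and $w\perp\mathcal W$. By (11) and (17), the first $L$ Fourier coefficients of $\tilde\psi_w$ are $O(\mathsf e)\|w\|_1$. The rest of its expansion has squared norm at most $\mathcal E_0(\tilde\psi_w)/\lambda_{L+1}$. Thus (18) gives

$$\|w\|\le\big(C\lambda_{L+1}^{-1/2}+C_L\mathsf e\big)\|w\|_1,$$

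where $C$ does not depend on $L$. Choose $L$ large and then $\mathsf e$ small, so that $\|w\|_1^2\ge2(\lambda_k+2)\|w\|^2$ on $\mathcal W^\perp$.

For $u\in\mathcal W$ and $w\perp\mathcal W$, (16) and (17) give $|\mathcal E(u,w)|\le C\mathsf e\|u\|\|w\|_1$. Therefore

$$\begin{aligned}\mathcal E(u+w)&\ge\mathcal E(u)-C\mathsf e^2\|u\|^2+\mathcal E(w)-\tfrac12\|w\|_1^2\\&\ge\mathcal E(u)-C\mathsf e^2\|u\|^2+(\lambda_k+1)\|w\|^2.\end{aligned}$$

By (16), the $k$th eigenvalue of $\mathcal E$ restricted to $\mathcal W$ is $\lambda_k+O(\mathsf e')$. The min–max principle now gives

$$\lambda_k-C(\mathsf e'+\mathsf e^2)\le\hat\lambda_k\le\lambda_k+C\mathsf e',$$

which proves (i).

*Eigenvectors.* We may assume that $\mathsf e$ is small relative to the gap, since otherwise the bound follows by enlarging $C'$. Apply (i) to all indices up to $\max I+1$. Complete the $\hat w_j$ to an orthonormal eigenbasis of $\mathcal E$, with eigenvalues $\hat\lambda_j$. Then $|\hat\lambda_j-\lambda_k|\ge c(1+\hat\lambda_j)$ for $j\notin I$. For $i\in I$, taking the supremum over $w$ in the second part of (17) gives

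$$\sum_j\frac{(\hat\lambda_j-\lambda_k)^2}{1+\hat\lambda_j}\langle J\phi_i,\hat w_j\rangle^2\le C\mathsf e^2.$$

So $J\phi_i$ is within $C'\mathsf e$ of the span of $\{\hat w_j\}_{j\in I}$. By (16) and polar decomposition, the matrix $(\langle J\phi_i,\hat w_j\rangle)_{i,j\in I}$ is within $C'\mathsf e$ of an orthogonal matrix. After rotating the $\phi_i$ by this matrix, $\|\hat w_j-J\phi_j\|\le C'\mathsf e$ for $j\in I$.

Since constants are eigenfunctions, (16) gives $(1+\tau)|\hat\Pi|=\|J1\|^2=1+O(\mathsf e')$. The bound on $\operatorname{Err}_j$ follows. The last assertion of (ii) follows from (2), (6) and Lemma A.1(a).

*The case $d=0$.* The net is now all of $\Gamma$. For every function $\psi$ on $\Gamma$ we have $\|J\psi\|\ge c\|\psi\|_\infty$, and (2) and (9) give $\varepsilon^2\mathcal E(J\psi)\le C\tau\|\psi\|_\infty^2$. On the subspace $\{\psi_w=0\}$, of codimension $|\Gamma|$, (11) gives $\varepsilon^2\mathcal E(w)\ge c\|w\|^2$. Min–max proves (iii). ∎

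**Proof of Theorem 3.6.** By symmetry it suffices to perturb $f_1$. Start from the uniform densities, and let $\phi$ be a unit eigenfunction for $\lambda_2>0$. The function $|\nabla\phi|^2-\lambda_2\phi^2$ is negative at a maximum of $|\phi|$. Hence some smooth $a$ satisfies $(a,|\nabla\phi|^2-\lambda_2\phi^2)_\rho=-1$.

Replace $\rho$ by a multiple of $(1+ta)\rho$, and use the recentered $\phi$ as a test function. The recentering changes its Rayleigh quotient by $O(t^2)$. The new second eigenvalue is therefore at most $\lambda_2-t+O(t^2)$.

Let $\omega$ be smooth and supported in $[-1,1]$, with $\omega(0)=1$. This change of $\rho$ is produced by the density

$$f_1'(x)\propto1+t\,a(r_1x)\,\omega\big(\operatorname{dist}(x,S_1)^2/b^2\big),\qquad b=c_1n_1^{-1/(4+m_1-d)},\quad t=c_1b^2.$$

The perturbation has $C^2$ norm $O(c_1)$, so $f_1'$ is admissible for small $c_1$. The $\chi^2$ divergence for one observation is at most $Ct^2b^{m_1-d}\le Cc_1^2/n_1$. For small $c_1$, the two laws of the data are therefore within $1/2$ in total variation, while the eigenvalues differ by at least $t/2$. Under at least one of the two laws, any estimator errs by $t/4$ or more with probability at least $1/4$. ∎

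### B.2 Proof of results in Section 3.2.2

**Proof of Theorem 3.8.** Fix a countable set $\mathcal D\subset C^\infty(\Gamma)$ that is dense in $C^1(\Gamma)$. Fix also countably many cutoffs increasing to one on the interior of $\Omega_1\times\Omega_2$, and a sequence $b\downarrow0$. By Borel–Cantelli, almost surely each corresponding estimate of Section A holds for all large $n$. We will establish two properties.

**(P1)** For $\phi,\phi'\in\mathcal D$, we have $\langle J\phi,J\phi'\rangle\to(\phi,\phi')_\rho$ and $\mathcal E(J\phi,J\phi')\to\mathcal E_0(\phi,\phi')$.

**(P2)** Every sequence $w$ with bounded $\|w\|_1$ has a subsequence and a limit $\psi\in H^1(\Gamma_0)$ such that $\liminf\mathcal E(w)\ge\mathcal E_0(\psi)$ and $\|w-J\phi\|\to\|\psi-\phi\|_\rho$ for all $\phi\in C(\Gamma)$.

These imply the theorem. By (P1) and min–max, $\limsup\hat\lambda_j\le\lambda_j$ for each $j$, and (P1) also gives $|\hat\Pi|\to1$. Along any subsequence, apply (P2) to $\hat w_1,\dots,\hat w_{\max I}$. Approximating the limits $\psi_j$ by elements of $\mathcal D$ and using (P1) shows that they are orthonormal. They satisfy $\mathcal E_0(\psi_j)\le\liminf\hat\lambda_j\le\lambda_j$. By induction and the variational principle, $\psi_j$ is an eigenfunction for $\lambda_j$. Hence $\hat\lambda_j\to\lambda_j$ and $\|\hat w_j-J\psi_j\|\to0$ along a further subsequence, which suffices.

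*Case (T).* Property (P1) follows from Lemmas A.2(a) and A.3(iii). For (P2), Rellich's theorem and (11) give a subsequence with $\psi_w\to\psi$ in $L^2(\Gamma_0)$ and $\psi\in H^1$. For Lipschitz $\phi$, (11), (15) and Lemma A.6(a) give

$$\|w-J\phi\|^2=\int_{\Gamma_0}M(\psi_w-\phi^\flat)^2\rho\,dV+o(1)\to\|\psi-\phi\|_\rho^2,$$

because $M$ is bounded and tends to one almost everywhere. Uniform approximation extends this to continuous $\phi$.

Next, $(\partial w)^2\ge2\chi\,\partial\phi\,\partial w-(\partial\phi)^2$. For $\phi\in\mathcal D$, Lemma A.6(b) and (P1) therefore give

$$\liminf\mathcal E(w)\ge2\int_{\Gamma_0}\chi\,g(\nabla\phi,\nabla\psi)\rho\,dV-\mathcal E_0(\phi).$$

Let $\chi\uparrow1$ and then $\phi\to\psi$ in $H^1$. This proves (P2).

*Case (B).* Define the forms as in Section A.2, with $q=d$. Section A never uses that $P_\ell$ and $\hat P_\ell$ have total mass one. It therefore applies to their restrictions to $S$, with $\mathcal M_1$ in the role of both manifolds and $\Omega_1=\Omega_2=S$. This is case (T), so (P1) and (P2) hold for the graph on the sample points in $S$.

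The full energy dominates the energy of this subgraph. The terms involving $\nu$ are negligible in (P1) by (2), and in the norms because $\int w^2d\nu\le\varepsilon^2\mathcal E(w)/4$. It thus suffices to prove, for each small fixed $b$,

$$\int_{(S\times S)^c}(1+U/\varepsilon^2)\,d\hat\Pi\le Cb+o(1),\qquad\int_{(S\times S)^c}(w_1^2+w_2^2)\,d\hat\Pi\le(Cb+o(1))\|w\|_1^2.\tag{19}$$

We use the event $\mathcal G$ for the full manifolds. Since $w_2^2\le2w_1^2+2(\partial w)^2$, only $w_1$ needs attention.

Write $\mathcal C_b=\{|t|<b\}$ in the collar. Near an interior point of $S$ both manifolds coincide with $S$. By compactness, every $z\notin S\times S$ has either $x\in\mathcal C_b$ or $U(z)\ge c_b$. Pairs of the second kind have exponentially small weight. By (2), they contribute $o(1)\int w^2d\nu$ to the second integral in (19).

Fix a small $t_0$, and let $2b\le t_0$. On $\mathcal C_{4t_0}$ the nearest point $y^*(x)\in\mathcal M_2$ and $h(x)=\|x-y^*(x)\|^2$ are smooth, and $U(x,y)-h(x)\asymp\|y-y^*(x)\|^2$. Put $\omega=e^{-h/\varepsilon^2}$. Then

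$$Z^{-1}\int\kappa\,d\hat P_2\asymp\omega(x),\qquad Z^{-1}\int(1+U/\varepsilon^2)\kappa\,d\hat P_2\le C.$$

Since $\hat P_1(\mathcal C_b)\le Cb$, the first part of (19) follows. It remains to show that

$$\int_{\mathcal C_b}\omega w_1^2\,d\hat P_1\le(Cb+o(1))\|w\|_1^2.\tag{20}$$

Let $\bar w(x)$ be the average of $w_2$ over the sample points in $B(y^*(x),\varepsilon)$. For a sample point $x$, put $e(x)=Z^{-1}\int(\partial w)^2\kappa\,d\hat P_2$, so that $\int e\,d\hat P_1\le\varepsilon^2\mathcal E(w)/2$. Jensen's inequality gives

$$\omega(x)\big(w_1(x)-\bar w(x')\big)^2\le Ce(x)\qquad\text{whenever }\|x-x'\|=O(\varepsilon).\tag{21}$$

For each $x\in\mathcal C_{3t_0}$ there is an $\varepsilon$-ball $B_x\subset\mathcal M_1$, within distance $C\varepsilon$ of $x$, on which $\omega\ge c\,\omega(x)$. To find its centre, move a distance $3\varepsilon$ in the direction $-\nabla h(x)$, or stay at $x$ if the gradient vanishes. The linear Taylor term of $h$ is then nonpositive on the ball, and the remainder is $O(\varepsilon^2)$.

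Average (21) over $x'\in B_x$ and sum over the sample points $x\in\mathcal C_b$. This gives

$$\int_{\mathcal C_b}\omega w_1^2\,d\hat P_1\le C\int_{\mathcal C_{2b}}\omega\bar w^2\,dV+C\varepsilon^2\mathcal E(w).\tag{22}$$

Let $\Phi$ be the shift $t\mapsto t-\varepsilon$. Now fix $x'$, apply (21) to both $x'$ and $\Phi x'$, and average over the sample points $x\in B_{x'}$. Integrating in $x'$ gives

$$\int_{\mathcal C_{2t_0}}\omega\bar w^2\,dV\le C\|w\|_1^2,\qquad\int_{\mathcal C_{2t_0}}\omega(\bar w-\bar w\circ\Phi)^2dV\le C\varepsilon^2\mathcal E(w).\tag{23}$$

The monotonicity in (B) says that $\omega\le\omega\circ\Phi$. Let $L=\lfloor t_0/\varepsilon\rfloor$. For $x\in\mathcal C_{2b}$, telescope to $\Phi^jx$ and average over $j<L$ to obtain

$$(\omega\bar w^2)(x)\le\frac2L\sum_{j<L}(\omega\bar w^2)(\Phi^jx)+2L\sum_{j<L}\big(\omega(\bar w-\bar w\circ\Phi)^2\big)(\Phi^jx).$$

The maps $\Phi^j$ distort volume by a bounded factor, and each point lies in at most $Cb/\varepsilon$ of the sets $\Phi^j\mathcal C_{2b}$. Integrating and using (23) gives $\int_{\mathcal C_{2b}}\omega\bar w^2dV\le Cb\|w\|_1^2$. With (22), this proves (20). ∎

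### B.3 Proof of results in Section 3.2.3

**Proof of Theorem 3.9.** Let $\mathcal T:L^2(P_2)\to L^2(P_1)$ have kernel $(\pi\varepsilon^2)^{-(m_1+m_2)/4}\kappa$. After the rescaling in the theorem, $\mathcal K_1$ and $\mathcal K_2$ become $\mathcal T\mathcal T^*$ and $\mathcal T^*\mathcal T$.

*The model operator.* By (1), the operator with kernel $e^{-Q_s}$ is, in $A_\ell$-orthonormal coordinates, a tensor product of three kinds of factors:

- $d$ convolutions with $e^{-t^2}$, each of squared norm $\pi$;
- $|m_1-m_2|$ factors $e^{-a^2}$ in one variable, each of squared norm $\sqrt{\pi/2}$;
- the kernels $e^{-a^2-a'^2+2aa'\cos\theta_j}$, of squared norm $\pi/(1+\sin\theta_j)$.

For the last kind, $e^{-a^2\sin\theta_j}$ is a positive eigenfunction with eigenvalue $\sqrt{\pi/(1+\sin\theta_j)}$, and the Schur test shows that this is the norm.

Near $s$, use coordinates on $\mathcal M_\ell$ consisting of a chart of $\Gamma$ composed with $r_\ell$, together with defining functions for $S_\ell$. In these coordinates $\Gamma$ is a linear subspace. Hence, within distance $O(b)$ of $s$, we have $U=(1+O(b))Q_s$, and the densities are constant up to factors $1+O(b)$. All kernels are positive, so the restriction of $\mathcal T$ to such neighbourhoods has norm

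$$\sqrt{\mathcal V(s)}+O(b)+o(1).\tag{24}$$

For the lower bound here, rescale compactly supported nonnegative near-extremizers of the model operator.

*Lower bound.* Since $d\ge1$, there are $k$ distinct points of $\Gamma$ at which $\mathcal V$ is arbitrarily close to its maximum. For small $b$, the interactions between their neighbourhoods are exponentially small. By (24), the $k$th singular value $\varsigma_k$ of $\mathcal T$ satisfies $\liminf\varsigma_k\ge\sqrt{\max\mathcal V}$.

*Upper bound and concentration.* Let $u,v$ be unit singular functions for $\varsigma_k$. Since $u=\mathcal Tv/\varsigma_k$, it is exponentially small outside the $b$-neighbourhood of $S_1$. The same holds for $v$ and $S_2$. We discard these parts at a cost $o(1)$.

We now use the standard localization formula of semiclassical analysis (Simon 1983). Take smooth functions $\varphi_a$ on $\Gamma$, with supports of diameter at most $b$ and $\sum_a\varphi_a^2=1$. Then

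$$0\le1-\sum_a\varphi_a(r_1x)\varphi_a(r_2y)=\frac12\sum_a(\partial\varphi_a)^2\le C_bU.$$

By the Schur test and (5), multiplying the kernel of $\mathcal T$ by this function gives an operator of norm $O_b(\varepsilon^2)$. Apply (24) to each localized term to get

$$\varsigma_k\le\frac12\int\sqrt{\mathcal V\circ r_1}\;u^2\,dP_1+\frac12\int\sqrt{\mathcal V\circ r_2}\;v^2\,dP_2+O(b)+o(1).$$

Since $b$ is arbitrary, $\varsigma_k\to\sqrt{\max\mathcal V}$, and both integrals tend to this value. This forces the stated concentration. ∎

### B.4 Proof of results in Section 3.3

**Proof of Theorem 3.11.** The algorithm is unchanged if $K$ is multiplied by a constant. We may therefore use the kernel $\tilde\kappa=e^{-\tilde U/\varepsilon^2}$, where

$$\tilde U_{ij}=\|x_i-y_j\|^2-\Delta^2-\mathbb E\|\xi_1-\zeta_1\|^2.$$

Write $U_{ij}=U(x_i^0,y_j^0)$ and $\beta'=\beta+\sigma\sqrt{\log n}$. Then $\|x_i^0-y_j^0\|\le\Delta+\sqrt{U_{ij}}$ and $\beta'\le\eta\varepsilon/\sqrt{\log n}$. Apply the sub-Gaussian tail bound to the cross term and Bernstein's inequality to $\|\xi_i-\zeta_j\|^2$. With high probability, for all $i,j$,

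$$|\tilde U_{ij}-U_{ij}|\le C\Big[\big(\Delta+\sqrt{U_{ij}}+\beta'\big)\beta'+\sigma^2\sqrt{p\log n}\Big]\le C\eta\varepsilon^2\bigg(1+\sqrt{\frac{U_{ij}}{\varepsilon^2\log n}}\bigg).$$

If $U_{ij}\le20\varepsilon^2\log n$, then $\tilde\kappa/\kappa=1+O(\eta)$. Otherwise $\tilde U_{ij}\ge U_{ij}/2$ for small $\eta$, and both kernels are at most $n^{-10}$. Since $\tau Z|\hat\Pi|\ge cn^{-7}$, pairs of the second kind contribute to either quadratic form at most $Cn^{-3}$ times its $\nu$ term.

Consequently, the noisy versions of $|\hat\Pi|$, $\|w\|^2$ and $\mathcal E(w)$ equal the clean ones up to factors $1+O(\eta+n^{-3})$, uniformly in $w$. By polarization, each bilinear form changes by at most $C(\eta+n^{-3})\|w\|_1\|w'\|_1$. Also $n^{-3}\le\varepsilon^3$.

Thus (11) and (18) remain true for the noisy forms, and (16) and (17) hold with $\mathsf e'+\eta$ and $\mathsf e+\eta$. The eigenvalue and eigenvector arguments in Section B.1 use only these four estimates. The remaining assertions of Theorem 3.5 are bounds on the quadratic forms, and they survive multiplication by bounded factors. Finally, (P1) and (P2) survive multiplication of the forms by $1+o(1)$, which gives the assertion for Theorem 3.8. ∎
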